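# AN ELEMENTARY PROOF THAT A BIMODALITY TEST IS CONSERVATIVE UNDER THE STANDARD NORMAL NULL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palejev's conservative bimodality test compares the between cluster sum of squares found by k-means with a quantile of the maximum of independent $\chi^2$ variables. His main theorem bounds its level under the null hypothesis $N(0,I_d)$, for a fixed number of points and dimension $d\to\infty$. We prove this theorem by resampling the distance between two cluster means. The proof needs only the standard independence properties of normal vectors and the weak law of large numbers. It uses no normal approximation, Gaussian comparison inequality or convex geometry. We also give a short self-contained proof of the same bound, under the same null hypothesis, for every dimension and every sample size $n\ge2$.

*ACM Computing Classification System* (1998): I.5.3, G.3.

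*Key words:* Clustering, bimodality, conservative test, $\chi^2$ maxima, resampling.

## 1. Introduction and notations

Palejev [9] tests whether $n$ points came from $N(0,I_d)$ or from two spherical normal populations. His cutoff treats the between cluster sums of squares of all splits of the sample as if they were independent. His main theorem [9, Theorem 3.2] says that the resulting test is conservative asymptotically in $d$. Its proof fixes $n$, passes to a normal limit by the multivariate central limit theorem, and applies Slepian's inequality [13] to that limit.

Known inequalities offer two other routes, both valid in every dimension. One is the Gaussian correlation inequality of Royen [10], reproved by Milman [8] and Courtade [3], and applied to the level of max-type tests by Jin, Ke and Wang [5]. The other is the conditioning method of Khatri [7] and Šidák [12], which adds one constraint at a time and is the closest to ours. It rests on Anderson's theorem [1], and through it on the Brunn–Minkowski inequality; see [2, Section 3.3.2] for a recent account. Each of the three routes leaves the main step to a substantial inequality.

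We show that the theorem needs none of these inequalities. In high dimensions, with probability close to one, pulling the two clusters of one split apart does not decrease the between cluster sum of squares of any split. First, we turn this observation into a tail bound (Lemma 2.1), from which the theorem follows at once (Theorem 3.1). We borrow the induction over constraints from Khatri and Šidák. The device of moving two clusters along the line through their means appears in Gao, Bien and Witten [4], where it serves for selective inference.

After that we give two supplements, which the main proof does not use. Section 3.2 proves the bound for all $n\ge2$ and $d\ge1$ by the Khatri–Šidák method, with a short induction in place of the Brunn–Minkowski inequality. Section 3.3 treats the explicit approximate cutoff of [9] as $d\to\infty$. The simulation-calibrated test of [9, Section 4] is not considered here.

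Throughout, $n\ge2$ and $X$ is the $d\times n$ matrix whose columns are $n$ independent points from $N(0,I_d)$. Number the splits of the points into two non-empty clusters from $1$ to $N=2^{n-1}-1$. If split $i$ has cluster sizes $n_1,n_2$ and means $c_1,c_2$, its between cluster sum of squares is $B_i=\|Z_i\|^2$, where

$$Z_i=\kappa(c_1-c_2)=Xu_i,\qquad \kappa=\left(\frac1{n_1}+\frac1{n_2}\right)^{-1/2}.$$

Here $u_i\in\mathbb R^n$ is the unit vector with entries $\kappa/n_1$ on the first cluster and $-\kappa/n_2$ on the second. Thus the $Z_i$ are jointly normal, each is $N(0,I_d)$, and

$$\operatorname{Cov}(Z_i,Z_j)=\rho_{ij}I_d,\qquad \rho_{ij}=\langle u_i,u_j\rangle.$$

The numbers $\rho_{ij}$ do not depend on $d$.

The k-means method returns one of the splits, so its sum of squares $B_k(X)$ is at most $B_{\max}=\max_i B_i$. Let $F$ be the $\chi^2_d$ distribution function. For $\alpha\in(0,1)$, the cutoff $A(\alpha,d,n)$ of [9] is the $\alpha$ quantile of the maximum of $N$ independent $\chi^2_d$ variables:

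$$F\big(A(\alpha,d,n)\big)^N=\alpha. \tag{1}$$

Given $A>0$, let $E_j$ be the event that $B_i\le A$ for all $i\le j$. In particular, $E_0$ is the sure event and $E_N=\{B_{\max}\le A\}$.

## 2. Tail probabilities for the maximum of many dependent $\chi^2$ random variables

**Lemma 2.1.** *Let $D$ be the event that $\rho_{ij}\langle Z_i,Z_j\rangle<0$ for some $i,j$, and let $\varepsilon=P(D)$. Then for every $A>0$,*

$$P(B_{\max}>A)\le(1+\varepsilon)\big(1-F(A)^N\big).$$

P r o o f. Fix $j$ and put $R=\|Z_j\|$, $\theta=Z_j/R$ and $W_i=Z_i-\rho_{ij}Z_j$, so that

$$Z_i=\rho_{ij}R\theta+W_i,\qquad i=1,\dots,N. \tag{2}$$

The family $W=(W_i)$ is uncorrelated with $Z_j$, and the length and direction of a standard normal vector are independent. Hence $R$, $\theta$ and $W$ are mutually independent.

Replace $R$ in (2) by a copy $R'$ independent of $X$. This gives the vectors

$$Z_i'=Z_i+t\rho_{ij}Z_j,\qquad t=R'/R-1.$$

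The family $(Z_i')$ has the same distribution as $(Z_i)$ and is independent of $R$. Also $\|Z_j'\|=R'$. If $R'>R$ and $D$ does not occur, then for every $i$,

$$\|Z_i'\|^2\ \ge\ \|Z_i\|^2+2t\rho_{ij}\langle Z_i,Z_j\rangle\ \ge\ \|Z_i\|^2 .$$

Therefore, with primes marking the events defined from $(Z_i')$,

$$\{R^2\le A\}\cap(E_{j-1}'\setminus E_j')\ \subset\ \{R'^2>A\}\cap(E_j\cup D).$$

Each side is an intersection of two independent events. Writing $q_j=P(E_j)$, we obtain

$$F(A)(q_{j-1}-q_j)\le\big(1-F(A)\big)(q_j+\varepsilon),$$

that is, $q_j+\varepsilon\ge F(A)(q_{j-1}+\varepsilon)$. Since $q_0=1$, iteration gives $q_N+\varepsilon\ge F(A)^N(1+\varepsilon)$, which is the claim. □

## 3. The test is conservative

### 3.1. The level in high dimensions

**Theorem 3.1** ([9, Theorem 3.2]). *Fix $n\ge2$ and $\alpha\in(0,1)$. Under the null hypothesis $N(0,I_d)$,*

$$\limsup_{d\to\infty}P\big(B_k(X)>A(\alpha,d,n)\big)\le1-\alpha .$$

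*That is, rejecting when $B_k(X)>A(\alpha,d,n)$ is asymptotically conservative at level $1-\alpha$.*

P r o o f. By $B_k(X)\le B_{\max}$, Lemma 2.1 and (1), the rejection probability is at most $(1+\varepsilon)(1-\alpha)$. Pairs with $\rho_{ij}=0$ do not contribute to $D$. For each of the finitely many other pairs, $\rho_{ij}\langle Z_i,Z_j\rangle$ is a sum of $d$ independent copies of a fixed random variable with mean $\rho_{ij}^2>0$. By the weak law of large numbers, $\varepsilon\to0$. □

This completes the proof of the main theorem.

### 3.2. The level in every dimension

One more lemma removes the factor $1+\varepsilon$, so that $n$ may vary with $d$ in any way. Call a function $g$ with values in $[0,\infty]$ *symmetric unimodal* if it is even and $\{g>t\}$ is convex for every $t>0$. Convex sets are Lebesgue measurable, so such functions and their sections are measurable.

The next statement is a form of Anderson's theorem [1], and the reduction to level sets is his. Mixtures of indicators of symmetric convex sets were studied by Sherman [11] and Kanter [6]. We repeat the reduction after each one-dimensional integration, which avoids the Brunn–Minkowski inequality. We know of no reference for this shortcut, although it may be folklore.

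**Lemma 3.2.** *If $g$ is symmetric unimodal on $\mathbb R\times\mathbb R^m$, $m\ge0$, then $s\mapsto\int_{\mathbb R^m}g(s,x)\,dx$ is non-increasing for $s\ge0$. For $m=0$ the integral means $g(s)$.*

P r o o f. We use induction on $m$. Since $g=\int_0^\infty\mathbf 1_{\{g>t\}}\,dt$, for each $m$ it is enough to treat $g=\mathbf 1_K$ with $K=-K$ convex. For $m=0$, the set $K$ is empty or an interval centered at $0$, and the claim holds.

Let $m\ge1$. For $y\in\mathbb R\times\mathbb R^{m-1}$, let $\ell(y)$ be the length of the interval $\{v\in\mathbb R:(y,v)\in K\}$. The function $\ell$ is even. If $\ell(y)>t$ and $\ell(y')>t$, then $K$ contains segments of a common length greater than $t$ over $y$ and over $y'$. It contains the parallelogram between them, so $\ell>t$ on the whole segment from $y$ to $y'$. Thus $\ell$ is symmetric unimodal. By Tonelli's theorem,

$$\int_{\mathbb R^m}\mathbf 1_K(s,x)\,dx=\int_{\mathbb R^{m-1}}\ell(s,z)\,dz,$$

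and the induction hypothesis applies to the right-hand side. □

**Theorem 3.3.** *Under the null hypothesis $N(0,I_d)$, for all $n\ge2$, $d\ge1$ and $A>0$,*

$$P(B_{\max}>A)\le1-F(A)^N.$$

*In particular, $P\big(B_k(X)>A(\alpha,d,n)\big)\le1-\alpha$ for every $\alpha\in(0,1)$.*

P r o o f. Fix $j$ and use (2), where $W_i=Xv_i$ with $v_i=u_i-\rho_{ij}u_j$. Let $\varphi$ be the standard normal density on $\mathbb R^{d\times n}$. By independence, the conditional probability of $E_{j-1}$ given $\theta$ and $R=s$ is $\int\mathbf 1_{K_\theta}(s,x)\varphi(x)\,dx$, where

$$K_\theta=\big\{(s,x)\in\mathbb R\times\mathbb R^{d\times n}:\ \|\rho_{ij}s\theta+xv_i\|\le\sqrt A\ \text{ for all } i<j\big\}.$$

This set is convex and symmetric, and the non-empty sets $\{\varphi>t\}$, $t>0$, are centered balls. So the integrand is symmetric unimodal in $(s,x)$. Applying Lemma 3.2 and averaging over $\theta$ shows that $h(s)=P(E_{j-1}\mid R=s)$ is non-increasing. Consequently,

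$$\big(h(R)-h(\sqrt A)\big)\big(\mathbf 1_{\{R^2\le A\}}-F(A)\big)\ge0 .$$

Taking expectations gives $P(E_j)\ge F(A)P(E_{j-1})$. Hence $P(E_N)\ge F(A)^N$. The last assertion follows from (1) and $B_k(X)\le B_{\max}$. □

### 3.3. The approximate cutoff point

The cutoff (1) is the $\alpha^{1/N}$ quantile of $\chi^2_d$ and can be computed directly. Equation (5) of [9] offers an explicit approximation to it. If $f$ is the $\chi^2_d$ density, then by Stirling's formula that equation reads

$$N\,\frac{2Af(A)}{A-d+2}=(1+o(1))\log\frac1\alpha,\qquad d\to\infty. \tag{3}$$

**Corollary 3.4.** *Fix $\alpha\in(0,1)$, let $n=n(d)\ge2$ be arbitrary, and let $A=A_d>d$ satisfy* (3). *Then under the null hypothesis $N(0,I_d)$,*

$$\limsup_{d\to\infty}P\big(B_k(X)>A\big)\le1-\alpha .$$

P r o o f. Cantelli's inequality states that $P(Y-EY\ge t)\le\sigma^2/(\sigma^2+t^2)$ for $t>0$, when $Y$ has variance $\sigma^2$. For $a>d$ it gives $1/F(a)\le1+2d/(a-d)^2$.

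Put $V(a)=2af(a)/(a-d)$. Since $(2af(a))'=(d-a)f(a)$, for $a>d$ we have

$$-V'(a)=f(a)\left(1+\frac{2a}{(a-d)^2}\right)\ge\frac{f(a)}{F(a)} .$$

Integrating from $A$ to $\infty$ yields $F(A)\ge e^{-V(A)}$.

If $A-d$ were bounded along a subsequence, Stirling's formula would give $Af(A)\sim\sqrt{d/(4\pi)}$ there, contradicting (3). So $A-d\to\infty$, and (3) gives $NV(A)\to\log(1/\alpha)$. By Theorem 3.3, the rejection probability is at most $1-e^{-NV(A)}$, which tends to $1-\alpha$. □

## 4. Concluding remarks

The proof in [9] uses the squares $\rho_{ij}^2$ as the correlations of a limiting normal vector, and needs Slepian's inequality to turn their sign into a probability bound. Here the same squares are the limits of $\rho_{ij}\langle Z_i,Z_j\rangle/d$. Their sign acts on the sample itself, so an inclusion of events replaces both the normal approximation and the comparison inequality. The error $\varepsilon$ is relative and does not depend on $A$, so a cutoff that moves with $d$ needs no further argument.

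The clustering method enters only through $B_k(X)\le B_{\max}$. The level bounds therefore hold for any rule, randomized or not, that splits the sample into two non-empty clusters.
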